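# A Short Proof that Minimum Ratio Canceling is Oracle Polynomial for Rational Linear Programs, but Not Strongly Polynomial, Even on a Ring

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick and Shioura proved that Wallacher's minimum ratio canceling algorithm, started at a feasible point of polynomial size and followed by rounding, solves a rational linear program that has an optimal extreme point in polynomially many iterations. They also proved that with real data it need not terminate on minimum cost flow and tension problems. We reprove both results, with a new and simpler argument for the second. Our network is a two-way ring with unit costs and no upper bounds. From a suitable irrational flow, one iteration merely permutes the arc flows and scales them down, so only one iteration has to be examined. The same linear program is a tension problem on $K_{2,18}$. Rounding the flow gives instances on these two fixed graphs, with integer data bounded by $U$, that take $\Omega(\log U)$ iterations.

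**Keywords:** cycle canceling, minimum ratio cycle, linear programming, minimum cost flow, minimum cost tension, non-termination.

## 1 Introduction

A cycle canceling algorithm improves a feasible solution by moving as far as possible along a cycle of negative cost. Wallacher [9] proposed choosing the cycle with the least ratio of cost to weight, where the weight is the sum of the reciprocal residual capacities. This rule shrinks the optimality gap geometrically. Wayne [10] used it for generalized flows, and it is a subroutine in recent circuit augmentation algorithms [1, 2].

McCormick and Shioura [5] showed that the rule is oracle polynomial for rational linear programs [5, Theorem 2.4]. They also showed that it is not finite for real data, and hence not strongly polynomial, even for flows and tensions [5, Theorems 3.2 and 4.2]. The first result has a short proof. The second rests on an adaptation of a network of Queyranne [6]. That network has three specially chosen capacity values built from the golden ratio, and some of its arcs are tripled in series to adjust their weights. Large costs force two initial iterations, after which one follows a repeating block of three iterations. Tensions are treated through the planar dual. We know of no other proof.

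This paper replaces that construction by a ring in which all arcs have the same cost and the same bounds. A cycle of the ring either has two arcs or goes all the way around, making an independent choice between two arcs at each link. The best cycle can therefore be found link by link. Canceling it gives a smaller copy of the starting flow, and that completes the proof. There are no tuned capacities or subdivided arcs, and no sequence of different states to follow.

Obtaining an infinite run from a state that reappears at a smaller scale is an idea of Ford and Fulkerson [3], also used in [5, 6, 11]. An example in which successive augmenting paths are rotations of one another appears in [4]. In [3, 4, 11] an adversary chooses the paths. Our contribution is a symmetric instance in which the minimum ratio rule itself forces the bad choice.

Section 2 proves the polynomial bounds. It is a condensed form of the arguments of [5, 9, 10], included to make the paper complete, and we claim no new idea there. Sections 3 and 4 contain the new proof. It uses only the definitions from Section 2.

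## 2 Minimum Ratio Canceling for Linear Programs

Let $M$ be a real matrix with $m\ge2$ columns, and consider

$$\text{(LP)}\qquad\text{Minimize } c^Tx\quad\text{subject to}\quad x\in P=\{y\in\mathbf R^m\mid My=0,\ l\le y\le u\},$$

where bounds may be infinite. We assume that an optimal solution exists and that $P$ contains no line. These conditions are equivalent to the standing assumptions of [5]. Fix an optimal extreme point $x^*$ and put $\operatorname{gap}(x)=c^T(x-x^*)$.

A *cycle* is a nonzero vector of $\ker M$ with minimal support. Given $x\in P$, the *load* of a vector $d$ on a coordinate $j$ of its support is

$$\frac{d(j)}{u(j)-x(j)}\quad\text{if } d(j)>0,\qquad\qquad \frac{-d(j)}{x(j)-l(j)}\quad\text{if } d(j)<0,$$

with $1/0=\infty$ and $1/\infty=0$. The *weight* $w_x(d)$ is the sum of the loads. The *capacity* $\operatorname{cap}_x(d)$ is the reciprocal of the largest load, which is the longest feasible step from $x$ along $d$.

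A cycle is *augmenting* if its capacity is positive, and *negative* if $c^Td<0$. To *cancel* it is to replace $x$ by $x+\operatorname{cap}_x(d)\,d$. Since (LP) is bounded, a negative augmenting cycle has finite capacity and positive finite weight. Its *ratio* is $c^Td/w_x(d)$. We identify cycles that are positive multiples of each other, so there are finitely many.

**Algorithm MinRat.** Start at a feasible point $x^0$. While there is a negative augmenting cycle, obtain one of minimum ratio from an oracle and cancel it.

Write $-\lambda(x)$ for the minimum ratio at $x$, with $\lambda(x)=0$ if there is no negative augmenting cycle. We use the standard *conformal decomposition* [7]: every $y\in\ker M$ is a sum of cycles whose nonzero entries have the same signs as the corresponding entries of $y$.

**Lemma 2.1** *Let $x\in P$.*

(i) $\operatorname{gap}(x)\le m\lambda(x)$.

(ii) *Canceling a negative augmenting cycle of ratio $-\lambda$ lowers the cost by at least $\lambda$.*

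**Proof.** (i) Decompose $x^*-x$ conformally into cycles $d_k$. Each load of $x^*-x$ is at most 1, so the $d_k$ are augmenting and $\sum_k w_x(d_k)=w_x(x^*-x)\le m$. Now add the inequalities $-c^Td_k\le\lambda(x)w_x(d_k)$.

(ii) The decrease is $\lambda\, w_x(d)\operatorname{cap}_x(d)$, and the sum of the loads is at least the largest load. ∎

Thus MinRat stops only at an optimum, and each iteration multiplies the gap by at most $1-1/m$.

As in [5, 10], an exact solution is obtained by *rounding*. Suppose some cycle is supported on $F=\{j\mid l(j)<x(j)<u(j)\}$. Because (LP) is bounded and $P$ contains no line, one of its two orientations has nonpositive cost and finite capacity. Canceling that orientation shrinks $F$. After at most $m$ such steps the columns of $M$ indexed by $F$ are independent. We have then reached an extreme point without raising the cost.

For rational data, let $\langle B\rangle$, $\langle C\rangle$ and $\langle U\rangle$ be the largest binary encoding lengths of an entry of $M$, an entry of $c$ and a finite bound. Put $\varphi=m\langle B\rangle+\langle U\rangle$. If a polyhedron in $\mathbf R^m$ is defined by inequalities of encoding length $O(\varphi)$ each, its extreme points have encoding length $O(m^2\varphi)$ [8, Theorem 10.2]. Following [5], we require the same bound for the starting point.

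**Theorem 2.2** *Suppose that the data are rational and that $x^0$ has encoding length $O(m^2\varphi)$. Then $O(m^4\langle B\rangle+m^3\langle U\rangle+m^2\langle C\rangle)$ iterations of* MinRat*, followed by at most $m$ rounding steps, give an optimal solution of* (LP).

**Proof.** Put $L=m^2\varphi+m\langle C\rangle$. The costs of $x^0$ and of all extreme points have encoding length $O(L)$. Hence $\operatorname{gap}(x^0)\le2^{O(L)}$, while every non-optimal extreme point has gap at least $2^{-O(L)}$. After $O(mL)$ iterations the gap is below the latter bound, so rounding reaches an optimal extreme point. ∎

### 2.1 The Relaxed Algorithm

The relaxed algorithm of [5, 9] keeps a parameter $\lambda$, initially $\lambda(x^0)/2$. In each phase it cancels arbitrary augmenting cycles with $c^Td+\lambda w_x(d)<0$. When none remains, it halves $\lambda$.

Each phase starts with $\lambda(x)\le2\lambda$. By Lemma 2.1 the gap is then at most $2m\lambda$, and the phase has at most $2m$ cancellations. Lemma 2.1 (ii) also gives $\lambda(x^0)\le\operatorname{gap}(x^0)$. So $O(L)$ phases suffice, and Theorem 2.2 holds for this version too.

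### 2.2 Unimodular Spaces

**Theorem 2.3** *Let $M$ be totally unimodular. Suppose that the costs and the finite bounds are integers of absolute value at most $C$ and $U$ respectively, where $C,U\ge1$. If $x^0$ is integral and $\|x^0\|_\infty\le mU$, then* MinRat *stops after $O(m\log(mCU))$ iterations.*

**Proof.** By Cramer's rule, every cycle is a multiple of a $\{0,\pm1\}$ vector, and every coordinate of $x^*$ is a signed sum of at most $m$ finite bounds. So the iterates are integral, and the gap is an integer that starts at no more than $2m^2CU$. It falls below 1 within the stated number of iterations. ∎

## 3 The Minimum Cost Flow Problem

The minimum cost flow problem is the case of (LP) in which $M$ is the node-arc incidence matrix of a directed graph. Its cycles are the signed incidence vectors of the simple cycles of the underlying undirected multigraph. We identify an arc with its unit vector. A cycle *raises* the arcs on which it is $+1$ and *lowers* those on which it is $-1$.

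Place nodes $1,\dots,18$ clockwise on a ring, with indices modulo 18. For each $i$ take the two arcs

$$a_i=(i,i+1),\qquad b_i=(i+1,i).$$

Every arc has cost 1, lower bound 0 and upper bound $+\infty$, so the zero flow is the only optimum. Flow conservation says that

$$x(a_i)-x(b_i)\ \text{ does not depend on } i.\tag{1}$$

There are three kinds of cycles:

- *counterclockwise tours*, which for each $i$ either raise $b_i$ or lower $a_i$;
- *clockwise tours*, which for each $i$ either raise $a_i$ or lower $b_i$;
- the two-arc cycles $\pm(a_i+b_i)$.

Choose $\rho$ with

$$\rho^{19}=\rho^2+\rho-1,\qquad \tfrac35<\rho<\tfrac23.\tag{2}$$

Such a root exists, because the right side equals $-1/25<(3/5)^{19}$ at $3/5$ and equals $1/9>(2/3)^{19}$ at $2/3$. The starting flow is

$$x^0(a_i)=1-\rho^i,\qquad x^0(b_i)=\rho-\rho^i\qquad(i=1,\dots,18).\tag{3}$$

It is nonnegative and satisfies (1).

**Lemma 3.1** *The unique minimum ratio cycle at $x^0$ is $d^*=b_1-a_2-a_3-\dots-a_{18}$.*

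**Proof.** The tour $d^*$ has cost $-16$ and weight $W=\sum_{i=2}^{18}1/(1-\rho^i)$. We have $1<1/(1-z)<1+2z$ for $0<z<1/2$, and $\sum_{i\ge2}\rho^i<4/3$. Hence $17<W<20$, and the ratio of $d^*$ is $-\lambda$ with

$$\tfrac45<\lambda<1.$$

Call $c^Td+\lambda w_{x^0}(d)$ the *length* of a cycle $d$. Raising an arc contributes $1$ to the length, and lowering an arc $e$ contributes $\lambda/x^0(e)-1$. Since $d^*$ has length 0, it is enough to show that every other cycle has positive length.

*Counterclockwise tours.* Lowering $a_i$ contributes less than raising $b_i$ if $x^0(a_i)>\lambda/2$, and more if $x^0(a_i)<\lambda/2$. Now

$$x^0(a_1)<\tfrac25<\tfrac{\lambda}{2}<\tfrac12<x^0(a_i)\qquad(i\ge2).$$

So $d^*$ is the unique shortest counterclockwise tour.

*Clockwise tours.* The tour that lowers no arc has length 18. In any other, exchange $a_i$ and $b_i$ for all $i$. The result is a counterclockwise tour, so its length is nonnegative. It is strictly shorter than the original because $x^0(a_i)>x^0(b_i)$.

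*Two-arc cycles.* Raising both arcs gives length 2. Since $x^0(a_i)<1$ and $x^0(b_i)<2/3$, lowering both gives length greater than $\frac45\left(1+\frac32\right)-2=0$. ∎

**Theorem 3.2** *Started at the real flow* (3) *on the ring,* MinRat *never terminates. Hence it is not strongly polynomial for minimum cost flow.*

**Proof.** Let $S$ be the permutation of coordinates given by

$$(Sy)(a_i)=y(b_{i-1}),\qquad (Sy)(b_i)=y(a_{i-1}).$$

The capacity of $d^*$ is $x^0(a_2)=1-\rho^2$, so the next flow is $x^1=x^0+(1-\rho^2)d^*$. For $i\ge2$,

$$x^1(a_i)=\rho^2-\rho^i=\rho\,x^0(b_{i-1}),\qquad x^1(b_i)=\rho-\rho^i=\rho\,x^0(a_{i-1}).$$

For $i=1$, equation (2) gives

$$x^1(a_1)=1-\rho=\rho^2-\rho^{19}=\rho\,x^0(b_{18}),\qquad x^1(b_1)=1-\rho^2=\rho-\rho^{19}=\rho\,x^0(a_{18}).$$

Thus $x^1=\rho Sx^0$.

The permutation $S$ preserves (1), the costs and the bounds. Multiplying a flow by a positive number multiplies all ratios and capacities by that number. So an iteration of MinRat commutes with both operations, and the minimum ratio cycle remains unique. By induction the $k$th iterate is $\rho^kS^kx^0$, and it has the negative augmenting cycle $S^kd^*$. ∎

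The algorithm depends on $x$, $l$ and $u$ only through $x-l$ and $u-x$. The same run therefore occurs from the zero flow if we take $l=-x^0$, which puts the irrational numbers in the bounds.

This completes the proof for flows. We add two supplements that are not needed for it. The first shows that the factor $\log U$ in Theorem 2.3 is necessary, even on a fixed graph.

**Corollary 3.3** *For each positive integer $U$, the ring has an integral feasible flow with entries at most $U$ from which* MinRat *takes $\Omega(\log U)$ iterations.*

**Proof.** Let $Q=\{y\in P\mid y(b_1)=0\}$. The only zero entry of $x^0$ is on $b_1$. So all points of $Q$ near $x^0$ have the same augmenting cycles, and the ratios vary continuously. Hence there is $\delta>0$ such that, for $y\in Q$ with $\|y-x^0\|_\infty\le\delta$, the unique minimum ratio cycle is $d^*$ and its capacity is $y(a_2)$. The next iterate is then $\rho STy$, where $T$ is the linear map

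$$Ty=\rho^{-1}S^{-1}\bigl(y+y(a_2)d^*\bigr).$$

For such $y$ we have $Ty\in Q$. Also $Tx^0=x^0$ and $\|T\|_\infty\le2/\rho<4$.

Start from $z(b_i)=\lfloor Ux^0(b_i)\rfloor$ and $z(a_i)=z(b_i)+\lfloor U(1-\rho)\rfloor$. Then $z\in Q$, its entries are at most $U$, and $\|z/U-x^0\|_\infty\le2/U$. As long as $2\cdot4^k/U\le\delta$, the $k$th iterate is $U\rho^kS^kT^k(z/U)$ and another iteration follows. ∎

**Remark 3.4** The instance in [5] has both zero lower bounds and a zero starting flow. Its device of large negative costs gives this form here too. Number the arcs other than $b_1$ as $e_1,\dots,e_{35}$. Add an arc $e_j'$ opposite to $e_j$, with bounds $0$ and $x^0(e_j)$ and cost $-Kj/x^0(e_j)$, where $K$ is large. From the zero flow, MinRat first cancels $e_j+e_j'$ for $j=35,\dots,1$.

To see this, suppose the indices above $j$ have been dealt with. The new arcs raised by an augmenting cycle then have indices in a set $I\subseteq\{1,\dots,j\}$. The cost of the cycle is at least $-K\sum_{i\in I}i/x^0(e_i)-18$. Its weight is at least $\sum_{i\in I}1/x^0(e_i)$, strictly so if it lowers an arc. As $K\to\infty$, its ratio divided by $K$ therefore tends to $-j$ if $I=\{j\}$ and no arc is lowered. For every other negative augmenting cycle the limit is larger. Cycles of the first kind all have the same weight, and $e_j+e_j'$ is the unique cheapest one.

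After these 35 iterations the ring carries $x^0$ and the new arcs are saturated. Any augmenting cycle through a new arc now has positive cost, so the run of Theorem 3.2 follows.

## 4 The Minimum Cost Tension Problem

A *tension* on a directed graph is a vector of the form $\tau(v,v')=\pi(v')-\pi(v)$, where $\pi$ assigns a real potential to each node. The minimum cost tension problem is the case of (LP) in which $\ker M$ is the space of tensions. Its cycles correspond to the minimal cuts of the graph.

Take nodes $s,t,v_1,\dots,v_{18}$ and arcs

$$a_i=(s,v_i),\qquad b_i=(t,v_i),$$

again with cost 1, lower bound 0 and upper bound $+\infty$. The underlying graph is $K_{2,18}$.

**Theorem 4.1** *On this graph* (3) *is a feasible tension from which* MinRat *never terminates. For each positive integer $U$ there is an integral feasible tension with entries at most $U$ from which it takes $\Omega(\log U)$ iterations. Hence it is not strongly polynomial for minimum cost tension.*

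**Proof.** Every tension satisfies (1), since $\tau(a_i)-\tau(b_i)=\pi(t)-\pi(s)$. Conversely, a vector $x$ satisfying (1) is the tension of

$$\pi(s)=0,\qquad \pi(t)=x(a_1)-x(b_1),\qquad \pi(v_i)=x(a_i).$$

So the subspace, costs and bounds are exactly those of the ring. MinRat depends on $M$ only through its kernel, and Theorem 3.2 and Corollary 3.3 apply unchanged. ∎

The enlarged network of Remark 3.4 is planar, and the circulations of a connected plane digraph are the tensions of its dual. So for tensions too there is an infinite run with zero lower bounds and a zero starting point.
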